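\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CEF}{\mathcal{C}_{\mathrm{CEF}}}

\begin{document}

\title{Limits of the classically-enhanced father protocol for channels with memory and at finite blocklength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsieh and Wilde showed that one protocol, the \textit{classically-enhanced father} (CEF), generates the whole trade-off among classical communication, quantum communication, and entanglement for a memoryless channel. Its receiver decodes the classical message without using the shared entanglement. We determine how far codes with this property can go. If a rate triple is achievable on a finite mixture of memoryless channels, then so is a certain time-sharing segment between a father code and an unassisted code. We prove that essentially nothing more is guaranteed for CEF codes. For every integer triple with positive classical and entanglement rates, we construct a mixture of two memoryless channels on which the triple is achievable, but on which CEF codes improve on that segment by at most one bit and one ebit per use, up to teleportation, super-dense coding, and entanglement distribution. At fixed quantum and entanglement rates, the classical rate can therefore drop by an unbounded factor. With no quantum communication, the worst factor is exactly two. A gap also appears without memory, at second order. We give a memoryless channel with a four-dimensional input that carries $2n$ bits without error using $n$ channel uses and $n$ ebits. With the same resources and a fixed error $0<\epsilon<1/2$, the optimum for protocols derived from CEF codes is $2n-z_\epsilon\sqrt n+o(\sqrt n)$ bits, where $z_\epsilon$ is the two-sided Gaussian quantile.
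\end{abstract}

\section{Introduction}

A noisy quantum channel can carry bits \cite{Holevo,SW} and qubits \cite{Devetak}, and a sender who has both kinds of data must decide how to divide the channel between them. Devetak and Shor found that time-sharing is in general not the best choice \cite{DS}. In their ``piggybacking'' construction, the classical message selects one of many quantum codes. The receiver first identifies the code and then decodes it.

Shared entanglement adds a third resource. Bennett \textit{et al.} determined the capacity when entanglement is free \cite{BSST}, and Shor found the classical capacity when it is limited \cite{Shor}. Devetak, Harrow, and Winter did the same for the quantum capacity by means of the father protocol \cite{DHW}.

Hsieh and Wilde unified these results by piggybacking a classical message on father codes \cite{HW}. The resulting classically-enhanced father (CEF) protocol attains the full three-dimensional capacity region of any memoryless channel, once it is combined with the three \textit{unit protocols}: teleportation, super-dense coding, and entanglement distribution. They drew attention to a structural feature of the protocol, namely that the receiver finds the classical message from the channel output alone \cite[Sec.~VIII-B]{HW}. They also proposed a one-shot version of their construction as a route to channels with memory \cite[Sec.~VIII-C]{HW}.

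Later work went beyond the asymptotic memoryless setting in several ways. Wakakuwa and Nakata obtained one-shot bounds on the triple trade-off by partial decoupling, with no restriction on the decoder \cite{WN}. For compound channels, the capacities with free entanglement are known \cite{BGW,BJK}, as is the unassisted trade-off between bits and qubits \cite{BJS}. Ref.~\cite{BJK} asks what happens when entanglement is limited. Second-order rates with free entanglement are the subject of Refs.~\cite{DTW,Second}. Pereg, Deppe, and Boche studied codes in which part of the message is decodable without entanglement, for memoryless channels and with no charge for ebits \cite{PDB}. As far as we know, none of this work decides whether the CEF structure remains optimal.

We show that it does not, and we measure the loss. Our bounds apply to \textit{every} code whose classical message is decoded from the channel output alone. They therefore cover any one-shot refinement of piggybacking.

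Our first theorem treats finite mixtures of memoryless channels, the simplest channels with long-term memory. It determines the worst case for CEF codes to within one bit and one ebit, for every integer rate triple with positive classical and entanglement rates. That worst case is plain time-sharing between a father code and a Devetak--Shor code. One consequence involves no restriction on codes: a mixture of two channels can have a capacity region that no memoryless channel has. Our second theorem gives the exact second-order performance of CEF codes, at errors below $1/2$, on a small memoryless channel where an unrestricted code attains capacity with no error.

The mechanism is easy to describe. A CEF code converts the two terms of $I(AX;B)=I(X;B)+I(A;B|X)$ into bits and qubits separately. If the terms fluctuate in opposite directions, the code must allow for the minimum of each, even when their sum is constant. Similar effects are familiar from corner points of compound multiple-access channels \cite{HC} and from separate source and channel coding \cite{KV}. The difficulty lies in the converse. The sender may entangle all channel uses, and she may move any part of the classical data into the father code. We must show that none of these choices recovers the loss.

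Sections~\ref{sec:def} and \ref{sec:codes} fix notation and define the two classes of codes. Section~\ref{sec:main} states the theorems and derives three special cases. Sections~\ref{sec:converse} and \ref{sec:direct} prove the converse and direct parts of the first theorem. Section~\ref{sec:examples} solves a qubit example and proves the second theorem. We close with open questions, and the appendices prove two technical lemmas.

\section{Definitions and Notation}\label{sec:def}

Logarithms are binary, $H_2$ is the binary entropy, and $r^+\equiv\max\{r,0\}$. We write $\pi$ for a maximally mixed state, $\Phi$ for a maximally entangled state, and $I(A\rangle B)\equiv-H(A|B)$ for the coherent information.

We use two standard entropy bounds. Let $S$ be a random subset of $\{1,\dots,n\}$ that contains each index with probability $p$. Strong subadditivity gives $H(D_S|V)\geq\sum_{i\in S}H(D_i|D_{<i}V)$ for any quantum systems $D_1,\dots,D_n,V$. Averaging gives Shearer's inequality:
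\begin{equation}
\Ex_S H(D_S|V)\geq p\,H(D_1\cdots D_n|V).\label{eq:shearer}
\end{equation}
Next, if $V$ is classical and $O$ is the outcome of a measurement of $A'$, then
\begin{equation}
I(A;O|V)\leq H(A'|V).\label{eq:meas}
\end{equation}
To see this, enlarge $A$ to a purification of $A'$ for each value of $V$, and use $I(A;O|V)\leq H(A|V)$.

An \textit{averaged channel} $\mathcal{W}$ acts on $n$ inputs as $\sum_s\mu_s\mathcal{N}_s^{\otimes n}$. The sum is finite, the weights $\mu_s$ are positive, and the \textit{branches} $\mathcal{N}_s$ are finite-dimensional channels. The error of a sequence of codes vanishes on $\mathcal{W}$ exactly when it vanishes on every branch.

A triple $t=(C,Q,E)$ lists bits sent, qubits sent, and ebits consumed. We also write it with angle brackets as $t=\langle a,b,c\rangle$, where
\[
a\equiv C+2Q,\qquad b\equiv Q-E,\qquad c\equiv C+Q-E.
\]
Entanglement distribution, super-dense coding, and teleportation change a triple by $\langle-2,0,0\rangle$, $\langle0,-2,0\rangle$, and $\langle0,0,-2\rangle$, respectively. We write $t'\preceq t$ if $a'\leq a$, $b'\leq b$, and $c'\leq c$. Thus $t'\preceq t$ says that the unit protocols turn $t$ into $t'$, when only net amounts of resources are counted.

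In this notation, the Hsieh--Wilde theorem \cite[Thm.~1]{HW} says that the capacity region of a memoryless channel is the closure of the set of nonnegative triples with
\begin{equation}
t\preceq\tfrac1k\big\langle I(AX;B),\ I(A\rangle BX),\ I(X;B)+I(A\rangle BX)\big\rangle\label{eq:HW}
\end{equation}
for some $k$ and some ensemble of pure states $\phi_x^{AA'}$, where $B$ is the output of $k$ channel uses on $A'$.

\section{General Codes and Classically-Enhanced Father Codes}\label{sec:codes}

A code of blocklength $n$ and \textit{size} $(x,q,e)$ works as follows. Alice has a uniform message $m$ of $x$ bits and a system $A_1$ of $q$ qubits that is maximally entangled with a reference $R$. She shares $e$ ebits $\Phi^{T_AT_B}$ with Bob. She applies a channel $\mathcal{E}_m$ from $A_1T_A$ to the $n$ channel inputs. Bob receives the whole output $B$ and applies an instrument $\{\mathcal{D}_m\}$ from $BT_B$ to a system $B_1$ of $q$ qubits.

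Put $A\equiv RT_B$ and $\Gamma_m\equiv\mathcal{D}_m^\dagger(\Phi^{RB_1})$, and let $\rho_m^{AB}$ be the state before decoding. The \textit{fidelity} of the code is
\[
F\equiv\Ex_m\tr\{\Gamma_m\rho_m^{AB}\}.
\]
It is the probability that the message is correct and that $RB_1$ passes a test for maximal entanglement. We have $\rho_m^A=\pi^A$ and $0\leq\Gamma_m\leq I$. Since $\sum_m\mathcal{D}_m$ preserves the trace, every $\tau^B\geq0$ satisfies
\begin{equation}
\sum_m\tr\{\Gamma_m(\pi^A\otimes\tau^B)\}=2^{-2q}\tr\tau.\label{eq:useless}
\end{equation}

\begin{definition}
A code is a \textit{CEF code} if Bob first obtains his estimate of $m$ from an instrument on $B$ alone, and then applies a channel, depending on that estimate, to the output of the instrument and $T_B$.
\end{definition}

The encoder of a CEF code is arbitrary. The only property that our converses use is that there is a POVM $\{\Lambda_m^B\}$ with
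\begin{equation}
\Gamma_m\leq I^A\otimes\Lambda_m^B.\label{eq:cef}
\end{equation}
Father codes ($x=0$), unassisted codes ($e=0$), the codes constructed in Ref.~\cite{HW}, and tensor products of CEF codes are all CEF codes.

A triple $t$ is \textit{achievable} if there are codes with $(x,q,e)/n\to t$ and $F\to1$. It is \textit{CEF-achievable} if they can be taken to be CEF codes. Let $\mathcal{C}(\mathcal{W})$ be the set of achievable triples. Let $\CEF(\mathcal{W})$ be the closure of the set of nonnegative triples $t'$ such that $t'\preceq t$ for some CEF-achievable $t$. Hsieh and Wilde's proof shows that $\mathcal{C}=\CEF$ for every memoryless channel.

Let $X$ be the register that holds the message. Any such sequence of codes obeys the following bounds in every branch:
\begin{align}
2q&\leq I(A;B|X)+o(n),\label{eq:F1}\\
q-e&\leq I(A\rangle BX)+o(n),\label{eq:F2}\\
x+q-e&\leq I(X;B)+I(A\rangle BX)+o(n).\label{eq:F3}
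\end{align}
The last two are proved in Ref.~\cite[Sec.~V]{HW}. The first follows from continuity of entropy and
\[
I(R;B_1|X)\leq I(R;BT_B|X)=I(R;B|T_BX)\leq I(A;B|X).
\]
For CEF codes, (\ref{eq:cef}), Fano's inequality, and the Holevo bound also give
\begin{equation}
x\leq I(X;B)+o(n).\label{eq:F4}
\end{equation}

\section{The Main Theorems}\label{sec:main}

There are two crude ways to obtain a CEF code from a general one. Alice can spend all of the bits on teleportation, which leaves a father code. Or she can give up the entanglement, which leaves an unassisted code of the Devetak--Shor type. For a nonnegative triple $t=(C,Q,E)=\langle a,b,c\rangle$, the corresponding triples are
\begin{align*}
t_0&\equiv(0,\ Q+C/2,\ E+C/2)=\langle a,b,b\rangle,\\
t_1&\equiv(c^+-b^+,\ b^+,\ 0)=\langle b^++c^+,\ b^+,\ c^+\rangle.
\end{align*}
Time-sharing gives $t_\lambda\equiv(1-\lambda)t_0+\lambda t_1$ for $0\leq\lambda\leq1$. Our first theorem says that no general method does appreciably better.

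\begin{theorem}\label{thm:memory}
Let $t=(C,Q,E)$ be a nonnegative triple.
\begin{enumerate}
\item If $t$ is achievable on an averaged channel, then every $t_\lambda$ is CEF-achievable on that channel.
\item If $C,Q,E$ are integers with $C,E\geq1$, then there is an averaged channel $\mathcal{W}_t$ with two branches such that $t\in\mathcal{C}(\mathcal{W}_t)$, while every $t'\in\CEF(\mathcal{W}_t)$ satisfies
\begin{equation}
t'\preceq t_\lambda+(1,0,-1)\quad\text{for some }\lambda\in[0,1].\label{eq:main}
\end{equation}
\end{enumerate}
\end{theorem}

The slack $(1,0,-1)=\langle1,1,2\rangle$ is one extra bit and one saved ebit. It does not depend on $t$, so it becomes negligible when $t$ is scaled up.

Our second theorem concerns a memoryless channel $\mathcal{P}$ whose input is one qubit and one classical bit. With probability $1/2$, it delivers the qubit and erases the bit. Otherwise it measures one of the Pauli operators $\mathsf{X}$ and $\mathsf{Z}$, chosen uniformly, and delivers the outcome and the bit. Bob is told which of the three cases occurred.

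One use of $\mathcal{P}$ and one ebit convey two bits $m_1,m_2$ with no error. Alice applies $\mathsf{X}^{m_1}\mathsf{Z}^{m_2}$ to her half of the ebit and sends it with the bit $m_1\oplus m_2$. If the qubit arrives, Bob performs a Bell measurement. If it was measured, he measures his own half in the same basis. This reveals one of $m_1,m_2$, and the parity reveals the other.

Let $\Psi(z)$ be the probability that a standard Gaussian variable has absolute value at most $z$, and define $z_\epsilon$ by $\Psi(z_\epsilon)=1-\epsilon$.

\begin{theorem}\label{thm:second}
Fix $0<\epsilon<1/2$ and a sequence $e_n$ with $n\leq e_n\leq n+o(n)$. Let $C_n$ be the supremum of all $C$ such that $(C,0,e_n)\preceq(x,q,e)$ for some CEF code for $\mathcal{P}^{\otimes n}$ with size $(x,q,e)$ and fidelity at least $1-\epsilon$. Then
\[
C_n=2n-z_\epsilon\sqrt n+o(\sqrt n).
\]
\end{theorem}

The quantile is two-sided because the optimal CEF code fails when too few qubits arrive and also when too many do.

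\subsection{Special Cases of Theorem~\ref{thm:memory}}

\subsubsection{Classical communication with limited entanglement}
On Shor's trade-off curve, the worst loss is a factor of two.

\begin{corollary}
For every averaged channel, $(C,0,E)\in\mathcal{C}$ implies $(C/2,0,E)\in\CEF$. The constant $1/2$ cannot be increased.
\end{corollary}

\begin{IEEEproof}
We have $\langle C/2,-E,C/2-E\rangle\preceq\frac12\langle C+c^+,-E,c^+-E\rangle=t_{1/2}$, which proves the first claim. For the second, take $t=(L,0,L)$ with $L$ a positive integer. Then $t_\lambda=(1-\lambda)\langle L,-L,-L\rangle$. Adding the first and third coordinates of (\ref{eq:main}) shows that every $(C',Q',E')\in\CEF(\mathcal{W}_t)$ satisfies
\begin{equation}
2C'+3Q'\leq E'+3.\label{eq:LL}
\end{equation}
Hence $C'\leq(L+3)/2$ when $E'=L$.
\end{IEEEproof}

\subsubsection{Simultaneous classical and quantum communication}
When qubits are sent as well, there is no such constant.

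\begin{corollary}
For every integer $L\geq1$ there is an averaged channel with $(L,L^2,L^2)\in\mathcal{C}$ on which $(C',L^2,L^2)\in\CEF$ implies $C'\leq3$.
\end{corollary}

\begin{IEEEproof}
For $t=(L,L^2,L^2)$, the first and third coordinates of (\ref{eq:main}) read $C'\leq L+1-2L^2\lambda$ and $C'\leq L\lambda+2$. Since $C'\geq0$, the first gives $L\lambda\leq1$.
\end{IEEEproof}

\subsubsection{The shape of the capacity region}
The next statement concerns unrestricted codes.

\begin{corollary}
For $t=(L,0,L)$ with integer $L\geq5$, no memoryless channel has the capacity region $\mathcal{C}(\mathcal{W}_t)$.
\end{corollary}

\begin{IEEEproof}
Suppose that a memoryless channel has this region. The second branch of $\mathcal{W}_t$ has classical capacity at most one, by part 3 of Lemma~\ref{lem:entropy} below, so the same holds for the memoryless channel. Hence $I(X;B)\leq k$ for every ensemble in (\ref{eq:HW}). The region contains $t=\langle L,-L,0\rangle$, so by (\ref{eq:HW}) it also contains $\langle L,-1,-1\rangle=(0,L/2,L/2+1)$. An achievable triple with zero classical rate is CEF-achievable, because we can fix the best message. Then (\ref{eq:LL}) gives $L\leq4$.
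\end{IEEEproof}

\section{The Converse Proof}\label{sec:converse}

\subsection{The Channel $\mathcal{W}_t$}

Put $h\equiv Q+E$. We will use the identities
\[
a=c+h,\qquad c=b+C,\qquad h=b+2E.
\]

Identify the Pauli operators on $h$ qubits, up to phases, with $\mathbb{F}_2^{2h}$. There are $2^h+1$ maximal commuting subspaces whose eigenbases are mutually unbiased \cite{BBRV}. To \textit{measure} a register of $h$ qubits will mean to choose one of these bases $\Theta$ uniformly and to give Bob both $\Theta$ and the outcome $O$. Every input state obeys the uncertainty relation \cite{Sanchez}
\begin{equation}
H(O|\Theta)\geq\log\frac{2^h+1}{2}\geq h-1.\label{eq:mub}
\end{equation}
Such a measurement is nearly useless without entanglement, although it conveys $h$ bits with entanglement. This behavior of measurement channels is well known \cite{HolevoObs}.

For $-1\leq p\leq1$, define a channel $\mathcal{K}_p$ on $h$ qubits. If $p\geq0$, it delivers the register intact with probability $p$ and measures it otherwise. If $p\leq0$, it erases the register with probability $|p|$ and measures it otherwise.

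The input of $\mathcal{W}_t$ is a register of $h$ qubits and a classical register of $C$ bits. Branch $s$ applies $\mathcal{K}_{p_s}$ to the qubits. Independently, it delivers the classical register with probability $\eta_s$ and erases it otherwise. The two branches have equal weights, and their parameters are
\[
(p_1,\eta_1)\equiv(b/h,\,1),\qquad
(p_2,\eta_2)\equiv\begin{cases}(c/h,\,0)&\text{if }c\leq h,\\ (1,\,1-2E/C)&\text{if }c>h.\end{cases}
\]
These choices make $p_1\leq p_2$ and
\begin{equation}
p_sh+\eta_sC=c\qquad(s=1,2).\label{eq:balance}
\end{equation}

Bob is told which registers were delivered, measured, or erased, and which bases were used. These \textit{flags} are independent of the input. From now on, all entropies are conditioned on them.

\begin{lemma}\label{lem:entropy}
Let $\rho^{VAA'}$ be a state in which $V$ is classical and $A'$ consists of $n$ registers of $h$ qubits. Let $K_p$ be the output of $\mathcal{K}_p^{\otimes n}$ on $A'$.
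\begin{enumerate}
\item The function $\phi(p)\equiv h-H(K_p|V)/n$ is nonnegative and convex on $[0,1]$, and $\phi(0)\leq1$.
\item If $p\geq0$, then $H(AK_p|V)\geq n(h-ph-1)$. Hence $I(A\rangle K_pV)\leq n(ph+1-\phi(p))$.
\item If $p\leq0$, then $I(V;K_p)\leq n$ and $I(AV;K_p)\leq(1+p)H(A'|V)+n$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

\subsection{Proof of the Bound (\ref{eq:main})}

The triples that satisfy (\ref{eq:main}) form a set that is closed, and also closed downward under $\preceq$. It therefore suffices to consider a sequence of CEF codes that achieves $t'=(C',Q',E')=\langle a',b',c'\rangle$.

Let $Y$ and $A'$ be the classical and quantum inputs to all $n$ uses. Let $Y_J$ be the delivered part of $Y$, so that $B=Y_JK_{p_s}$ in branch $s$. Decompose the state of $AA'$ given $XY$ into pure states. Let $Z$ consist of $X$, $Y$, and the label of the pure state, so that $H(A|Z)=H(A'|Z)$. Define
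\[
u\equiv C-\tfrac1nH(Y|X),\qquad v\equiv h-\tfrac1nH(A'|XY),\qquad w\equiv h-\tfrac1nH(A'|Z).
\]
Let $\phi$ be the function of Lemma~\ref{lem:entropy} for $V=XY$. Then $0\leq u\leq C$ and $0\leq\phi(1)=v\leq w\leq h$. We pass to a subsequence on which $u$, $v$, $w$, and the finitely many values of $\phi$ used below all converge, and we drop the $o(n)$ terms. Finally, put
\[
\delta\equiv a+1-a'.
\]

We first derive four bounds.

\textit{The classical rate.} In a branch with $p_s\geq0$,
\begin{equation}
nC'\leq I(X;Y_J)+I(X;K_{p_s}|Y_J)\leq n\big(\eta_su+\phi(p_s)\big).\label{eq:B1}
\end{equation}
The first inequality is (\ref{eq:F4}). The second uses (\ref{eq:shearer}) on the first term and bounds the second term by $nh-H(K_{p_s}|XY)$.

\textit{The sum rate.} Suppose that $c\geq0$, so that $p_2\geq0$. In branch 2,
\begin{align*}
na'&\leq I(AZ;B)=H(Y_JK_{p_2})-H(AK_{p_2}|Z)+H(A|Z)\\
&\leq n(\eta_2C+h)-n(h-p_2h-1)+n(h-w)=n(a+1-w).
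\end{align*}
The first inequality follows from (\ref{eq:F1}), (\ref{eq:F4}), and data processing. The second follows from a dimension bound and part 2 of Lemma~\ref{lem:entropy}. The last equality uses (\ref{eq:balance}). Thus
\begin{equation}
v\leq w\leq\delta\qquad\text{if }c\geq0.\label{eq:B2}
\end{equation}

\textit{The quantum rate.} Bob receives all of $Y$ in branch 1, so (\ref{eq:F1}) gives
\[
2nQ'\leq n(C-u)+I(A;K_{p_1}|XY).
\]
Put $\kappa\equiv\min\{1,1+b/h\}$. The last term is at most $n(h+b+1-\kappa v)$. For $b<0$, this follows from part 3 of Lemma~\ref{lem:entropy}. For $b\geq0$, enlarge $A$ to a purification of $A'$ given $XY$. The term then becomes $n(h-v)+I(A\rangle K_{p_1}XY)$, and part 2 applies. Since $2Q'=a'-C'$ and $C+h+b=a$, we obtain
\begin{equation}
u+\kappa v\leq\delta+C'.\label{eq:B3}
\end{equation}

\textit{The net entanglement.} In branch 1, (\ref{eq:F2}) gives
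\begin{equation}
b'\leq\begin{cases}b+1-\phi(p_1)&\text{if }b\geq0,\\ b(1-w/h)+1&\text{if }b<0.\end{cases}\label{eq:B4}
\end{equation}
The first case is part 2 of Lemma~\ref{lem:entropy}. The second follows from part 3 with $V=Z$, because
\[
I(A\rangle K_{p_1}XY)\leq I(A\rangle K_{p_1}Z)=I(A;K_{p_1}|Z)-n(h-w).
\]

We now choose $\lambda$. Recall that $c'=C'+b'$.

\textit{Case 1: $b\geq0$.} Here $t_\lambda=\langle a-2E\lambda,\ b,\ b+C\lambda\rangle$. Take $\lambda=\min\{1,\delta/2E\}$, which is nonnegative by (\ref{eq:B2}). Then $a'\leq a-2E\lambda+1$, and $b'\leq b+1$ by (\ref{eq:B4}). We claim that $c'\leq b+C\lambda+1$.

If $\lambda=1$, add (\ref{eq:B1}) for branch 1 to (\ref{eq:B4}) and use $u\leq C$. So assume that $\delta=2E\lambda$.

If $c\leq h$, then $r\equiv C/2E\leq1$ and $p_2=(1-r)p_1+r$. By (\ref{eq:B1}), convexity of $\phi$, and (\ref{eq:B2}),
\[
C'\leq\phi(p_2)\leq\phi(p_1)+rv\leq\phi(p_1)+C\lambda.
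\]
Adding (\ref{eq:B4}) proves the claim.

If $c>h$, then (\ref{eq:B1})--(\ref{eq:B3}) give
\[
C'\leq\eta_2(u+v)+(1-\eta_2)v\leq\eta_2C'+\delta.
\]
Hence $C'\leq\delta/(1-\eta_2)=C\lambda$, and the claim follows again.

\textit{Case 2: $b<0\leq c$.} Here $t_\lambda=\langle a-h\lambda,\ (1-\lambda)b,\ (1-\lambda)b+c\lambda\rangle$. Take $\lambda=\min\{1,\delta/h\}$. Then $a'\leq a-h\lambda+1$ and $v\leq w\leq h\lambda$, so (\ref{eq:B4}) gives $b'\leq(1-\lambda)b+1$. It remains to show that $C'\leq c\lambda+1$.

If $c\leq h$, then (\ref{eq:B1}) and convexity give $C'\leq\phi(p_2)\leq1+p_2v\leq1+c\lambda$.

If $c>h$ and $\lambda=1$, then (\ref{eq:B1}) gives $C'\leq\eta_2C+h=c$.

If $c>h$ and $\delta=h\lambda$, then (\ref{eq:B1})--(\ref{eq:B3}) give
\[
C'\leq\eta_2(u+\kappa v)+(1-\eta_2\kappa)v\leq\eta_2C'+(h-\eta_2b)\lambda.
\]
By (\ref{eq:balance}), $h-\eta_2b=(1-\eta_2)c$. Hence $C'\leq c\lambda$.

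\textit{Case 3: $c<0$.} Here $t_\lambda=(1-\lambda)\langle a,b,b\rangle$. Take $\lambda=w/h$. Branch 2 erases $Y$ and has $1+p_2=a/h$. Part 3 of Lemma~\ref{lem:entropy}, together with (\ref{eq:F1}) and (\ref{eq:F4}), gives $C'\leq1$ and $a'\leq(1-\lambda)a+1$. Also, (\ref{eq:B4}) gives $b'\leq(1-\lambda)b+1$.

In all three cases $t'\preceq t_\lambda+\langle1,1,2\rangle$, which is (\ref{eq:main}).\hfill$\blacksquare$

\section{The Direct Coding Theorem}\label{sec:direct}

We now prove the two achievability statements in Theorem~\ref{thm:memory}.

\subsection{Random Stabilizer Codes}

The next lemma is a hashing bound for entanglement-assisted stabilizer codes of the kind introduced in Refs.~\cite{Bowen,BDH,KHB}. The same encoder yields a general code or a CEF code, depending on the decoder.

\begin{lemma}\label{lem:hash}
Consider a channel whose input is $N$ qubits and some classical bits. Suppose that Bob learns a random subspace $G\subseteq\mathbb{F}_2^{2N}$ and a random set $J$ of bit positions, drawn independently of the input. Suppose that he receives the bits in $J$ and can recover the qubits up to a uniformly random Pauli error from $G$. Put $g\equiv\dim G$ and $\ell\equiv|J|$. For every size $(x,q,e)$ with $q+e=N$, there is a code with
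\begin{equation}
1-F\leq\Ex\min\{1,\ 2^{g-2e}+2^{g-2e+x-\ell}\},\label{eq:joint}
\end{equation}
and there is a CEF code with
\begin{equation}
1-F\leq\Ex\min\{1,\ 2^{g-2e}+2^{x-\ell}\}.\label{eq:succ}
\end{equation}
If $q=0$, the summand $2^{g-2e}$ can be omitted from both bounds.
\end{lemma}

\begin{IEEEproof}
Choose a Clifford unitary $U$, Pauli operators $W_m$, and bit strings $y_m$, all uniformly and independently. Alice applies $W_mU$ to $A_1T_A$ and sends the result with $y_m$. Let $f\in G$ be the error. Bob applies $U^\dagger$ and measures the last $e$ qubits with $T_B$ in the Bell basis. He obtains $2e$ bits, the \textit{syndrome}, which is a surjective linear function of $W_m+f$.

The general decoder looks for all pairs $(m',f')$ with $f'\in G$ that agree with the syndrome and the received bits. If there is only one, Bob knows $m$ and can undo the Pauli operator on the first $q$ qubits. A pair with $m'\neq m$ agrees with probability $2^{-2e-\ell}$. A pair with $m'=m$ and $f'\neq f$ agrees with probability $(4^q-1)/(4^N-1)\leq2^{-2e}$, because conjugation by $U$ maps $f+f'$ to a uniformly random nonzero vector. This probability is zero if $q=0$. The union bound gives (\ref{eq:joint}) on average, and hence for some choice of the code.

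The CEF decoder finds $m$ from the received bits alone, which fails with probability at most $2^{x-\ell}$. It then finds $f$ from the syndrome. This gives (\ref{eq:succ}).
\end{IEEEproof}

\subsection{Achievability of $t$ on $\mathcal{W}_t$}

Lemma~\ref{lem:hash} applies with $N=nh$. Bob replaces a measured register by the observed eigenstate, which contributes $h$ to $g$. He replaces an erased register by a maximally mixed state, which contributes $2h$. In branch $s$, therefore, $g/n\to(1-p_s)h$ and $\ell/n\to\eta_sC$ in probability. By $p_s\geq b/h$ and (\ref{eq:balance}),
\[
(1-p_s)h\leq2E,\qquad(1-p_s)h+C-\eta_sC=2E.
\]
Fix a small $\gamma>0$ and take $x=\lfloor n(C-\gamma)\rfloor$. Take $e=\lceil n(E+\gamma)\rceil$ if $Q\geq1$, and $e=nE$ if $Q=0$. The bound (\ref{eq:joint}) then tends to zero. Letting $\gamma\to0$ shows that $t\in\mathcal{C}(\mathcal{W}_t)$. This completes part 2 of Theorem~\ref{thm:memory}.

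\subsection{Achievability of the Time-Sharing Segment}

We use two known coding theorems for averaged channels without entanglement. For any input ensemble on $k$ uses, the classical rate $\min_sI(X;B)/k$ is achievable \cite{DD,BB}. For any pure input $\phi^{AA'}$ on $k$ uses, the quantum rate $\min_sI(A\rangle B)/k$ is achievable if it is positive \cite{BBN}.

Take a sequence of codes that achieves $t$. By time-sharing, it suffices to show that $t_0$ and $t_1$ are CEF-achievable.

For $t_0$, use the classical message to teleport $\lfloor x/2\rfloor$ further qubits. The outcomes of Alice's Bell measurements are uniform, so the fidelity does not decrease. The result is a father code.

For $t_1$, suppose first that $b\leq0$. Measure $A$ in a fixed basis, with outcome $V$. If $D$ purifies $AB$ given $X$, then $BD$ is pure given $XV$, and so
\[
I(A\rangle BX)=I(V;B|X)-I(V;D|X)\leq I(V;B|X).
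\]
By (\ref{eq:F3}), the input ensemble labeled by $XV$ has Holevo information at least $nc-o(n)$ in every branch. Hence $t_1=(c^+,0,0)$ is achievable by unassisted codes.

Now suppose that $b>0$. Refine the states of the code into pure states. By (\ref{eq:F2}) and data processing, their average coherent information is positive in every branch for large $n$. A tensor product of these states, in approximately the right proportions, has the same property. So Alice and Bob can create $e$ ebits with vanishing error in $O(n)$ channel uses.

They then run the code $L$ times. Each run uses $e$ of its $q$ qubits to distribute the ebits for the next run. In each branch the errors add in trace distance, so the total error vanishes for fixed $L$. The whole procedure is an unassisted code that sends $Lx$ bits and $L(q-e)$ qubits in $Ln+O(n)$ uses, where the $O(n)$ term does not depend on $L$. Letting $n\to\infty$ and then $L\to\infty$ gives $t_1=(C,b,0)$. This completes the proof of Theorem~\ref{thm:memory}.\hfill$\blacksquare$

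\section{Exactly Solvable Examples}\label{sec:examples}

\subsection{A Qubit Channel That Dephases or Erases}

The gap does not require large inputs. It already occurs when we mix channels from two of the families solved in Ref.~\cite{HW}.

\begin{proposition}
Let $0<\nu\leq1/2$. Consider the averaged channel whose branches are the completely dephasing qubit channel and the qubit erasure channel with erasure probability $\nu$. For $0\leq E\leq1$,
\begin{align*}
\max\{C:(C,0,E)\in\mathcal{C}\}&=\min\{1,\ (1-\nu)(1+E)\},\\
\max\{C:(C,0,E)\in\CEF\}&=1-\nu+\nu E.
\end{align*}
\end{proposition}

Thus $\nu/(1-\nu)$ ebits per use suffice to send one bit per use, but CEF codes need a full ebit however small $\nu$ is.

\begin{IEEEproof}
We begin with the converses. The two terms in the minimum are the capacities of the two branches at entanglement rate $E$ \cite{HW,WH}. Now consider CEF codes that achieve $(C',Q',E')$, and let $\sigma$ be a limit point of $H(A'|X)/n$, where $A'$ is the whole channel input. In the dephasing branch, (\ref{eq:F2}) gives $b'\leq0$, and (\ref{eq:F1}) and (\ref{eq:meas}) give $2Q'\leq\sigma$. In the erasure branch, (\ref{eq:F4}) and (\ref{eq:shearer}) give $C'\leq(1-\nu)(1-\sigma)$. Therefore
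\[
(1-\nu)a'+\nu c'\leq C'+2(1-\nu)Q'\leq1-\nu.
\]
This bound passes to all of $\CEF$. For the triple $(C,0,E)$ it reads $C\leq1-\nu+\nu E$.

For achievability by general codes, treat $\lfloor nE\rfloor$ of the inputs as qubits, and send classical bits through the others in the dephasing basis. The pair $(g,\ell)/n$ tends to $(E,1-E)$ in one branch and to $(2\nu E,(1-\nu)(1-E))$ in the other. The first formula follows from (\ref{eq:joint}) with $q=0$.

For CEF codes, (\ref{eq:succ}) gives $(1-\nu,0,0)$ with $N=0$ and $(0,1/2,1/2)$ with $N=n$. Super-dense coding turns the latter triple into $(1,0,1)$, and time-sharing gives the second formula.
\end{IEEEproof}

\subsection{The Memoryless Channel $\mathcal{P}$}

We now prove Theorem~\ref{thm:second}. The entropic bounds above lose a term of order $\epsilon n$, so we bound fidelities directly.

Fix a CEF code of size $(x,q,e)$. Let $Y$ and $A'$ be its $n$ input bits and $n$ input qubits, and let $\rho_m^{AYA'}$ be the encoded state. Let $S$ be the set of positions whose qubits arrive, and let $J$ be its complement. The set $S$ is uniformly distributed. Given $S$ and the bases $\theta$, the channel is a map $\mathcal{P}_{S,\theta}$ that discards $Y_S$ and dephases the qubits in $J$. Its output has dimension $2^{2n-|S|}$. The operators $\Gamma_m$ and $\Lambda_m$ depend on $(S,\theta)$, and (\ref{eq:useless}) and (\ref{eq:cef}) hold for each value.

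Call a family $\omega=(\omega_m^{AYA'})$ of positive operators \textit{admissible} if each $\omega_m$ is classical on $Y$ and satisfies $\omega_m^A\leq\pi^A$. Define
\[
F_S(\omega)\equiv\Ex_{m,\theta}\tr\{\Gamma_m\,\mathcal{P}_{S,\theta}(\omega_m)\},\qquad\tr\omega\equiv\Ex_m\tr\omega_m.
\]
Then $F_S$ is linear and monotone, $F_S(\omega)\leq\tr\omega\leq1$, and $F=\Ex_SF_S(\rho)$. If $\Pi=(\Pi_m)$ is a family of projectors on $YA'$ that are classical on $Y$, then $\Pi\omega\Pi$ is admissible. The triangle inequality for the Hilbert--Schmidt norm gives
\begin{equation}
\sqrt{F_S(\omega)}\leq\sqrt{F_S(\Pi\omega\Pi)}+\sqrt{F_S(\Pi^\perp\omega\Pi^\perp)}.\label{eq:split}
\end{equation}

\begin{lemma}\label{lem:fid}
Let $\omega$ be admissible and let $k=|S|$. The following bounds hold, where each hypothesis is required for all $m$.
\begin{enumerate}
\item $F_S(\omega)\leq2^{k+e-q}$.
\item If $\omega_m^{Y_JA'}\leq2^{-j}I$, then $F_S(\omega)\leq2^{2n-k-j-x}$.
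\item If $\omega_m^{Y_JA'}$ has rank at most $2^j$, then $F_S(\omega)\leq2^{k+j-2q}$.
\item If every block $\langle y_J|\omega_m^{Y_JA'}|y_J\rangle$ has rank at most $2^{n-j}$, then $F_S(\omega)^2\leq2^{2n-x-2q-j/3}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:fid}. Only part 2 uses the CEF property.
\end{IEEEproof}

\begin{IEEEproof}[Converse part of Theorem~\ref{thm:second}]
Suppose that $z>0$ and that $C_n>2n-z\sqrt n$ for infinitely many $n$. For these $n$ there are CEF codes with $F\geq1-\epsilon$ and
\begin{equation}
x+2q\geq2n-z\sqrt n,\qquad x+q-e\geq n-o(n).\label{eq:hyp}
\end{equation}
We must show that $z\geq z_\epsilon$. Fix $z'>z$. Choose $0<\beta<1/10$ so small that $\alpha\equiv5\beta+H_2(5\beta)$ satisfies $(1-\sqrt\alpha)z'>z$. Let $P_m$ be the distribution of $Y$ given $m$, with marginals $P_m(y_J)$.

Steps 1 and 2 show that the message nearly determines $Y$. Step 3 shows that such a code cannot work at two well-separated values of $|S|$.

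\textit{Step 1: unlikely bit strings contribute little.} Fix $S$ and put $k=|S|$. Call $y$ \textit{light} for $(m,S)$ if $P_m(y_J)\leq2^{-3\beta n}$, and let $\xi$ be the restriction of $\rho$ to light strings. We claim that $F_S(\xi)=o(1)$, uniformly in $S$.

If $k\leq q-e-\beta n$, this follows from part 1 of Lemma~\ref{lem:fid}. Otherwise (\ref{eq:hyp}) gives $x\geq n-k-\beta n-o(n)$. For each $(m,y_J)$, let $\Pi$ project onto the eigenvalues greater than $2^{\beta n-n}$ of the conditional state of $A'$. Each block of $\Pi$ has rank at most $2^{n-\beta n}$, so part 4 gives
\[
F_S(\Pi\xi\Pi)^2\leq2^{z\sqrt n-\beta n/3}.
\]
The marginal of $\Pi^\perp\xi\Pi^\perp$ on $Y_JA'$ is at most $2^{-n-2\beta n}I$, so part 2 gives
\[
F_S(\Pi^\perp\xi\Pi^\perp)\leq2^{n-k-2\beta n-x}\leq2^{-\beta n+o(n)}.
\]
The claim follows from (\ref{eq:split}).

\textit{Step 2: reduction to short lists.} Define
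\[
L_m\equiv\{y:\ \Ex_JP_m(y_J)\geq2^{-4\beta n}\}.
\]
By Markov's inequality, a string outside $L_m$ is light except with probability at most $2^{-\beta n}$ over $S$. Let $\omega$ be the restriction of $\rho$ to $y\in L_m$. Step 1 then gives
\begin{equation}
\Ex_SF_S(\omega)\geq1-\epsilon-o(1).\label{eq:list}
\end{equation}

The lists are short. Indeed, $\Ex_JP_m(y_J)=\sum_{y'}P_m(y')2^{-d(y,y')}$, where $d$ is the Hamming distance. For large $n$, the ball of radius $5\beta n$ around any $y\in L_m$ thus has probability at least $2^{-4\beta n}-2^{-5\beta n}\geq2^{-5\beta n}$. Each string lies in at most $2^{nH_2(5\beta)}$ such balls. Hence $|L_m|\leq2^{\alpha n}$.

\textit{Step 3: two values of $|S|$.} Let $f(k)$ be the average of $F_S(\omega)$ over the sets of size $k$. We claim that, uniformly in $k$ and $k'$,
\begin{equation}
f(k)+f(k')\leq1+8\sqrt\alpha+o(1)\qquad\text{if }k+z'\sqrt n\leq k'\leq3n/4.\label{eq:pair}
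\end{equation}

Choose nested sets $S\subset S'$ of sizes $k$ and $k'$ uniformly, with complements $J\supset J'$. Let $\tilde P_m$ be $P_m$ conditioned on $L_m$; messages with $P_m(L_m)=0$ can be ignored. Under $\tilde P_m$, the average of $H(Y_J)$ over sets of a given size is a concave function of that size \cite{Han}. It vanishes at zero and never exceeds $\alpha n$. Since $|J'|\geq n/4$,
\[
\Ex\,H(Y_J|Y_{J'})\leq4\alpha(k'-k).
\]

Put $\gamma\equiv\sqrt\alpha\,(k'-k)$. Form $\omega'$ from $\omega$ by deleting the strings with $\tilde P_m(y_J|y_{J'})<2^{-\gamma}$. By Markov's inequality, the deleted trace is at most $4\sqrt\alpha$ on average over $(S,S')$. In $\omega'_m$, each $y_{J'}$ has at most $2^\gamma$ extensions $y_J$.

For a real number $j$, let $\Pi_m$ project onto the eigenvalues greater than $2^{-j}$ of the marginal of $\omega'_m$ on $Y_JA'$. Its rank on $Y_JA'$ is at most $2^j$. The marginal of $\Pi^\perp\omega'\Pi^\perp$ on $Y_{J'}A'$ is at most $2^{\gamma-j}I$. Part 3 of Lemma~\ref{lem:fid} for $S$ and part 2 for $S'$ give
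\[
F_S(\Pi\omega'\Pi)\leq2^{k+j-2q},\qquad F_{S'}(\Pi^\perp\omega'\Pi^\perp)\leq2^{2n-k'+\gamma-j-x}.
\]
By (\ref{eq:hyp}), the product of the right-hand sides is at most $2^{z\sqrt n-(1-\sqrt\alpha)z'\sqrt n}=o(1)$. Choose $j$ to make them equal. Then (\ref{eq:split}) gives
\[
F_S(\omega')\leq\tr(\Pi^\perp\omega'\Pi^\perp)+o(1),\qquad F_{S'}(\omega')\leq\tr(\Pi\omega'\Pi)+o(1).
\]
The two traces sum to at most one. Restoring the deleted strings and averaging over $(S,S')$ proves (\ref{eq:pair}).

\textit{Step 4: the Gaussian limit.} Subtract the error term $8\sqrt\alpha+o(1)$ of (\ref{eq:pair}) from $f$, take the positive part, and set the result to zero for $k>3n/4$. This gives a function $\tilde f$ with values in $[0,1]$ such that $\tilde f(k)+\tilde f(k')\leq1$ whenever $|k-k'|\geq z'\sqrt n$. With $U_r\equiv\{k:\tilde f(k)>r\}$,
\[
\Ex\tilde f(|S|)=\int_0^{1/2}\big(\Pr\{|S|\in U_r\}+\Pr\{|S|\in U_{1-r}\}\big)\,dr.
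\]

If $U_{1-r}$ is empty, the integrand is at most one. Otherwise every point of $U_r$ is within $z'\sqrt n$ of every point of $U_{1-r}$, so their diameters sum to at most $2z'\sqrt n$. The binomial variable $|S|$ has standard deviation $\sqrt n/2$. By the central limit theorem, it lies in any given set of diameter $d\sqrt n$ with probability at most $\Psi(d)+o(1)$, uniformly over sets. Since $\Psi$ is increasing and concave, the integrand is at most $2\Psi(z')+o(1)$.

Combining these bounds with (\ref{eq:list}) and letting $n\to\infty$ gives
\[
1-\epsilon\leq\max\{1/2,\ \Psi(z')\}+8\sqrt\alpha.
\]
Now let $\beta\to0$ and then $z'\downarrow z$. Since $\epsilon<1/2$, we obtain $\Psi(z)\geq1-\epsilon$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Direct part of Theorem~\ref{thm:second}]
Lemma~\ref{lem:hash} applies with $N=n$ and $g=\ell=n-|S|$. Fix $z>z_\epsilon$ and take
\[
x=\lfloor(n-z\sqrt n)/2\rfloor,\qquad e=\lceil(n+z\sqrt n)/4\rceil,\qquad q=n-e.
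\]
By the central limit theorem, the bound (\ref{eq:succ}) tends to $1-\Psi(z)<\epsilon$. Since $q+e=n\leq e_n$, we have $(x+2q,0,e_n)\preceq(x,q,e)$. Finally, $x+2q=2n-z\sqrt n-O(1)$.
\end{IEEEproof}

\section{Conclusion}

The optimality of the classically-enhanced father protocol for first-order rates of memoryless channels does not extend in either of two natural directions. On a mixture of two channels, every code with its decoding structure can be confined to within one bit and one ebit of time-sharing. On a memoryless channel, such codes can lose order $\sqrt n$ bits against a code that makes no errors. Several questions remain.

\subsection{Weaker Forms of Memory}

The channels of Theorem~\ref{thm:memory} choose their branch once and never forget it. We do not know whether a first-order gap can occur for a stationary ergodic channel.

\subsection{The Structure of Optimal Codes}

Our bounds restrict only the decoder. They do not contradict the conjecture in Ref.~\cite[Sec.~VIII-B]{HW} that ancilla qubits suffice to carry the classical message, which concerns first-order rates of memoryless channels. They do show that, on our channels, an optimal family of codes must use the shared entanglement to decode that message, wherever it is encoded.

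\subsection{Other Second-Order Questions}

Step 4 of the last converse uses $\epsilon<1/2$, and we have not determined the second-order term for larger errors. It would also be interesting to know whether the qubit dephasing channel has a second-order gap along its trade-off curve.

\appendices

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

Draw a basis for every register, whether or not it is measured, and condition on all of them. Let $O_S$ denote the outcomes of measuring the registers in a set $S$. The state of register $i$, given $V$, the other bases, and earlier outcomes, is independent of its own basis. The chain rule and (\ref{eq:mub}) therefore give
\begin{equation}
H(O_S|V)\geq|S|(h-1).\label{eq:chain}
\end{equation}

\textit{Part 1.} Nonnegativity is a dimension bound, and $\phi(0)\leq1$ follows from (\ref{eq:chain}). For convexity, let $\Delta_i$ dephase register $i$ in its basis. Let $\rho_S$ be the state of $VA'$ after dephasing all registers outside $S$, and put $H_S\equiv H(A'|V)_{\rho_S}$. For $i\notin S$,
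\[
H_S-H_{S\cup\{i\}}=D\big(\rho_{S\cup\{i\}}\,\big\|\,\Delta_i(\rho_{S\cup\{i\}})\big),
\]
where $D$ is the relative entropy, averaged over the bases. Dephasing maps on different registers commute, so data processing shows that this difference is nondecreasing in $S$. If $S$ contains each index independently with probability $p$, then
\[
\phi'(p)=\frac1n\sum_i\Ex_S\big[H_{S\setminus\{i\}}-H_{S\cup\{i\}}\big].
\]
Hence $\phi'$ is nondecreasing.

\textit{Part 2.} The output $K_p$ contains the classical outcomes of the measured registers. So $H(AK_p|V)$ is at least their entropy given $V$. By (\ref{eq:chain}), that entropy is at least $n(1-p)(h-1)\geq n(h-ph-1)$.

\textit{Part 3.} We can simulate the channel by measuring all registers, with outcomes $O$, and keeping $O_S$ for a random set $S$ of density $1+p$. The bound $I(V;K_p)\leq n$ follows from (\ref{eq:chain}). Moreover,
\begin{align*}
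I(AV;K_p)&\leq(1+p)\big(nh-H(O|AV)\big)\\
&=(1+p)\big(nh-H(O|V)+I(A;O|V)\big)\\
&\leq(1+p)\big(n+H(A'|V)\big).
\end{align*}
The first inequality uses a dimension bound and (\ref{eq:shearer}). The second uses (\ref{eq:chain}) and (\ref{eq:meas}).\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:fid}}\label{app:fid}

\textit{Part 1.} Apart from classical data, Bob holds $k+e$ qubits. The state therefore has Schmidt number at most $2^{k+e}$ between $R$ and Bob, and his operations do not increase it. A state of Schmidt number at most $r$ has overlap at most $r2^{-q}$ with $\Phi^{RB_1}$ \cite{TH}.

\textit{Part 2.} Dephasing is unital, so the marginal of the output on $B$ is at most $2^{-j}I$. By (\ref{eq:cef}),
\[
F_S(\omega)\leq2^{-j-x}\,\Ex_\theta\sum_m\tr\Lambda_m=2^{2n-k-j-x}.
\]

In the remaining parts, fix $m$ and write $\zeta^{AA'}\equiv\langle y_J|\omega_m^{AY_JA'}|y_J\rangle$ for one block. Admissibility gives $\zeta^A\leq\pi^A$.

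\textit{Part 3.} Let $P$ project onto the support of $\zeta^{A'}$. For an outcome $o$ of the measurements on $J$, put $M_o\equiv\langle\theta,o|P$, an operator from $A'$ to the $k$ delivered qubits. Write $M_o=(M_oM_o^\dagger)^{1/2}V_o$ with $V_o$ a contraction. Every positive operator obeys $\xi^{AD}\leq|D|\,\xi^A\otimes I^D$. Applying this to $\xi=V_o\zeta V_o^\dagger$ gives
\[
M_o\zeta M_o^\dagger\leq2^k\,\pi^A\otimes M_oM_o^\dagger.
\]
Also, $\sum_o\tr M_oM_o^\dagger=\tr P$, and these ranks sum over $y_J$ to at most $2^j$. Hence $\mathcal{P}_{S,\theta}(\omega_m)\leq\pi^A\otimes\tau$ for a positive operator $\tau$ with $\tr\tau\leq2^{k+j}$. By (\ref{eq:useless}), $\tr\{\Gamma_m(\pi^A\otimes\tau)\}\leq2^{k+j-2q}$.

\textit{Part 4.} By the Cauchy--Schwarz inequality, $\Gamma_m^2\leq\Gamma_m$, and (\ref{eq:useless}) with $\tau=I$,
\begin{equation}
F_S(\omega)^2\leq2^{2n-k-x-2q}\,|A|\;\Ex_{m,\theta}\tr\{\mathcal{P}_{S,\theta}(\omega_m)^2\}.\label{eq:cs}
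\end{equation}
Let $\Delta_\theta$ dephase the qubits in $J$, and put $\sigma\equiv\zeta^{A'}$. It suffices to prove that
\begin{equation}
|A|\;\Ex_\theta\tr\{\Delta_\theta(\zeta)^2\}\leq2^{k-j/3}\tr\sigma,\label{eq:block}
\end{equation}
because we can then sum over $y_J$ and substitute into (\ref{eq:cs}).

For $\xi^{AA'}\geq0$, define $Q_2(\xi)\equiv\tr\{[(\xi^A)^{-1/4}\,\xi\,(\xi^A)^{-1/4}]^2\}$, with inverses taken on the support. If $\xi^A\leq\pi^A$, then $|A|\tr\xi^2\leq Q_2(\xi)$. A channel on $A$ does not increase $Q_2$, by data processing for the sandwiched R\'enyi divergence of order two \cite{MDSFT}. The operator $\zeta$ arises from the canonical purification $\psi$ of $\sigma$ by a channel on the purifying system. So the left side of (\ref{eq:block}) is at most $\Ex_\theta Q_2(\Delta_\theta(\psi))$.

Expand in Hermitian Pauli operators $W$ on $A'$:
\[
(\sigma^T)^{-1/4}\,\psi\,(\sigma^T)^{-1/4}=2^{-n}\sum_W(\sigma^{1/4}W\sigma^{1/4})^T\otimes W.
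\]
The map $\Delta_\theta$ either preserves or annihilates each $W$. The probability $\lambda_W$ that it preserves $W$ is a product over sites. The factor is $1$ for a site in $S$. For a site in $J$, it is $1,\frac12,0,\frac12$ for $I,\mathsf{X},\mathsf{Y},\mathsf{Z}$, respectively. Thus $\sum_W\lambda_W=2^{n+k}$, and
\[
\Ex_\theta Q_2(\Delta_\theta(\psi))=2^{-n}\sum_W\lambda_W\tr\{\sqrt\sigma\,W\sqrt\sigma\,W\}=2^k\tr\{\sqrt\sigma\,\mathcal{T}(\sqrt\sigma)\},
\]
where $\mathcal{T}(\cdot)\equiv2^{-n-k}\sum_W\lambda_WW(\cdot)W$. The channel $\mathcal{T}$ is completely depolarizing on each site in $S$. On each site in $J$, it multiplies $\mathsf{X}$ and $\mathsf{Z}$ by $\frac12$ and annihilates $\mathsf{Y}$. So it multiplies a Pauli operator of weight $|W|$ by a number in $[0,2^{-|W|}]$.

Let $\mathcal{T}_0$ multiply each $W$ by $2^{-|W|/2}$, and put $\|M\|_r\equiv(2^{-n}\tr|M|^r)^{1/r}$. The hypercontractive inequality of Montanaro and Osborne \cite{MO} states that $\|\mathcal{T}_0(M)\|_2\leq\|M\|_{3/2}$ for Hermitian $M$. Since $\sigma$ has rank at most $2^{n-j}$, H\"older's inequality gives $\|\sqrt\sigma\|_{3/2}\leq2^{-j/6}\|\sqrt\sigma\|_2$. Therefore
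\[
\tr\{\sqrt\sigma\,\mathcal{T}(\sqrt\sigma)\}\leq2^n\|\mathcal{T}_0(\sqrt\sigma)\|_2^2\leq2^{-j/3}\tr\sigma,
\]
which proves (\ref{eq:block}).\hfill$\blacksquare$

\end{document}
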